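# RECOVERY OF THE TRUE CORRESPONDENCE BY LEARNING AUTOMATA UNDER GAUSSIAN NOISE AND OCCLUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The theory of relaxation labeling with learning automata shows that strictly consistent labelings are locally stable. It does not say whether a team that starts without knowing the answer finds the correct one. This question is studied here for matching n points to n points, when only a fraction κ of them have a partner. The compatibilities have any fixed order d+1, and each carries independent standard Gaussian noise. Those among true matches are raised by a constant δ. Occlusion is handled by a null label whose compatibilities have order d+2.

It is proved that, if $2d\delta^2\kappa^{2d}>1$, a team of linear reward-inaction automata with uniform initial probabilities and polynomially small gain converges to the true labeling, all occlusions included, with probability tending to one. Weak initial measurements relax the condition by an explicit factor. The learning transient is solved in closed form by means of Liouville's equation. When the inequality is strictly reversed, the team first moves away from almost all the true matches. Its later behaviour in that case is not determined.

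## 1. Introduction

Fernández [1] matches the edge points of a stereoscopic pair with a team of learning automata, one for each point. Ordinary labels are judged by binary compatibilities, which need not be symmetric. The null label, reserved for occluded points, is judged by tertiary ones. The analysis is local, but the experiments suggest much more: the team appears to find the correct matches and the occlusions in spite of noise. Three questions arise:

1) does the team reach the true labeling from an uninformative start,
2) how much noise and occlusion can it tolerate, and
3) how many stages does it need?

Relaxation labeling goes back to Rosenfeld et al. [2], and consistency was formalized by Hummel and Zucker [3]. The automata version is due to Thathachar and Sastry [4]; see also [5]. Its mean equation is the replicator equation. The usual convergence arguments need a potential function or a start near a solution, and Hirota [6] has recently obtained regions of attraction from dominance conditions. These arguments do not apply to the problem below. It has no potential, and at the start a typical true label has less support than a fixed fraction of the false ones.

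For matching two correlated matrices, a multiplicative relaxation is known to succeed without noise [7], and convex relaxations with vanishing noise [8]. Constant noise is handled by specially designed algorithms [9,10]. The model used here is different, since its compatibilities have independent errors. In the binary case it hides a submatrix of size κn in a matrix of size n², which is the square-root scale of the hidden clique problem [11]. In that problem the Metropolis process fails far above this scale [12], while a descent on a relaxed energy succeeds above a large multiple of it [13].

Here the three questions are answered above an explicit threshold, for independent Gaussian errors and small gain. In the binary case, with a uniform start, the condition is $\delta\kappa>1/\sqrt2$. This is exactly the spectral threshold of the symmetrized compatibility matrix [14]. Message passing designed for hidden submatrices does better, by a factor e in δ² [15]. The automata, however, never read a compatibility and know none of the model parameters. Each receives one response per stage, which may be a single bit. I know of no earlier theorem of this kind for the automata or for their mean equation.

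The covariance equation of Section 4 is of the type used in dynamical mean-field theory [16,17]. Rigorous versions of that theory, such as [18,19], assume bounded or Lipschitz interactions. Here the interaction is exponential, and the process must be followed through a blow-up of the limit equation. The proof uses Gaussian conditioning [20,21] with bounds that are uniform over the revealed subspace, as in [22]. The main new step is to show that the whole trajectory, and its response to a perturbation, are determined to high accuracy by polylogarithmically many applications of the noise operator.

## 2. Noisy Compatibilities and the Null Label

Fix an integer $d\ge1$ and numbers $\delta>0$, $0<\kappa\le1$ and $b\ge0$. Limits are taken as $n\to\infty$, and *with high probability* means with probability tending to one.

The objects are $U=\{1,\dots,n\}$ and the labels are $0,1,\dots,n$, where 0 is the null label. The unknown true labeling is π. The set $V=\{i:\pi(i)\ne0\}$ of visible objects satisfies $|V|/n\to\kappa$. The objects are divided into halves $U_1,U_2$, whose sizes differ by at most one. Each half is assumed to contain at least $\kappa n/3$ visible objects, as happens with high probability for a random division. Let $U(i)$ be the half that does not contain i.

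**Definition 1)** For distinct objects $j_0,\dots,j_d$ and non-null labels $\beta_0,\dots,\beta_d$, let

$$R_{j_0\dots j_d}(\beta_0,\dots,\beta_d)=\delta\,\mathbf 1[\beta_l=\pi(j_l)\text{ for all }l]+g_{j_0\dots j_d}(\beta_0,\dots,\beta_d),\tag{1}$$

where the g's are independent standard normal variables, one for each ordered tuple. Put $R=0$ if two objects coincide or a label is null. The compatibilities of the ordinary labels are $r=\frac12+R/\log n$. Those of the null label are

$$r_{ij_0\dots j_d}(0,\beta_0,\dots,\beta_d)=r_{j_0\dots j_d}(\beta_0,\dots,\beta_d)$$

if $j_0,\dots,j_d\in U(i)$, and ½ otherwise.

With high probability every $|g|$ is at most $(\log n)^{2/3}$, and then all compatibilities lie in [0,1]. The opposite event is counted as a failure.

**Definition 2)** Let $P=(P_{i\alpha})$ give a probability vector for each object. The support for label α at object i is its average compatibility,

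$$S_i(\alpha,P)=\frac12+\frac{H_{i\alpha}(P)}{n^d\log n},\tag{2}$$

where

$$H_{i\alpha}(P)=\sum_{j_1,\dots,j_d}\ \sum_{\beta_1,\dots,\beta_d}R_{ij_1\dots j_d}(\alpha,\beta_1,\dots,\beta_d)\prod_{l=1}^dP_{j_l\beta_l},\qquad\alpha\ne0,\tag{3}$$

$$H_{i0}(P)=\frac1n\sum_{j_0,\dots,j_d\in U(i)}\ \sum_{\beta_0,\dots,\beta_d}R_{j_0\dots j_d}(\beta_0,\dots,\beta_d)\prod_{l=0}^dP_{j_l\beta_l}.\tag{4}$$

An unambiguous labeling is *strictly consistent* if the label of each object has more support than any other label of that object.

For d=1 this is the structure of [1], binary for ordinary labels and tertiary for the null label. Objects that choose the null label count here as neutral, whereas [1] omits them from the average.

The null label receives no information about which points are occluded. Its support measures how well the other objects agree among themselves. The reason for this choice is a difference of scales. At the uniform assignment $n^{-d}H_{i\alpha}=O(n^{-d}\sqrt{\log n})$, but at π the best false label has a value of order $n^{-d/2}\sqrt{\log n}$. A constant null support high enough for the end would therefore exceed all other supports at the beginning.

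Low-level measurements are $x_{i\alpha}=b\,\mathbf 1[\alpha=\pi(i)]+\xi_{i\alpha0}$ for $\alpha\ne0$, with further independent standard normal variables $\xi_{i\alpha0}$, and $x_{i0}=0$. The initial probabilities are

$$P_{i\alpha}(0)=e^{bx_{i\alpha}}\Big/\sum_{\beta=0}^ne^{bx_{i\beta}}.\tag{5}$$

They are uniform when b=0. For every fixed b they are all $n^{-1+o(1)}$.

## 3. The Team of Learning Automata

At stage k the automata independently draw labels $\sigma_i$ from their vectors $P_i(k)$. Automaton i receives a response $X_i\in[0,1]$. Its conditional mean, given the data, the past and σ, is $S_i(\sigma_i,\sigma)$. Nothing else is assumed about the responses, so all-or-none responses are included. The linear reward-inaction scheme with gain a is

$$P_{i\alpha}(k+1)=P_{i\alpha}(k)+aX_i\big(\mathbf 1[\sigma_i=\alpha]-P_{i\alpha}(k)\big).\tag{6}$$

One stage will correspond to a time $h=a/(n^d\log n)$. Define a noise time, a signal time and their squared ratio by

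$$t_N=\sqrt{2/d}\;e^{-db^2/2},\qquad t_S=\frac{e^{-db^2}}{d\delta\kappa^d},\qquad\lambda=\frac{t_N^2}{t_S^2}=2d\,\delta^2\kappa^{2d}e^{db^2}.\tag{7}$$

**Theorem 1**

Suppose that λ>1 in the model of Section 2. There is $c=c(d,\delta,\kappa,b)$ such that, for any gains $0<a\le n^{-c}$ and any fixed η>0, the following hold with high probability.

1) The true labeling is strictly consistent, and $P(k)$ converges to it as $k\to\infty$.

2) For $kh\le t_S-\eta$, no probability exceeds $n^{-1+\eta}$.

3) For all $kh\ge t_S+\eta$ and all objects i, visible or occluded, $P_{i\pi(i)}(k)\ge1-1/n$.

Thus learning is abrupt, and with $a=n^{-c}$ it takes polynomially many stages. The period before it is described by the functions

$$Q(t,s)=b^2-\frac2d\log\Big(1-\frac{ts}{t_N^2}\Big),\qquad u_0(t)=b^2-\frac1d\log\Big(1-\frac t{t_S}\Big).\tag{8}$$

**Theorem 2**

Let λ be arbitrary and $0<T<\min(t_S,t_N)$. There is $c=c(d,\delta,\kappa,b,T)$ with the following property. If $0<a\le n^{-c}$, the process can be coupled with independent centred Gaussian processes $\Theta_{i\alpha}$ of covariance Q so that, with high probability,

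$$\log\big(nP_{i\alpha}(k)\big)=\Theta_{i\alpha}(t)-\tfrac12Q(t,t)+u_0(t)\,\mathbf 1[\alpha=\pi(i)]+o(1),\tag{9}$$

uniformly in i, in $\alpha\ne0$ and in $t=kh\le T$.

**Corollary 1**

Suppose that λ<1 and η>0. There are $t<t_N$ and c such that, if $0<a\le n^{-c}$, then with high probability a fraction at least 1−η of the visible objects have $P_{i\pi(i)}\le\eta/n$ at stage $\lfloor t/h\rfloor$.

*Remark 1):* Symmetric binary data, with signal $\delta_s$ and unit Gaussian noise, reduce to Eq. 1 with $\delta=\delta_s/\sqrt2$. It is enough to add an independent antisymmetric standard Gaussian array and divide by $\sqrt2$. After this modification, the team succeeds from the uniform start whenever $\delta_s\kappa>1$.

## 4. The Relaxation Equation including Higher Order Compatibilities

For any array, $\|\cdot\|_q$ is the $L^q$ norm under the uniform probability on its indices, and $\langle\cdot,\cdot\rangle$ is the average of the entrywise product, without conjugation. A *site* is a pair $(i,\alpha)$ with $\alpha\ne0$. If θ is indexed by sites, $\theta_i$ is its i-th row.

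For an array w indexed by d sites, put

$$(Jw)_{i\alpha}=n^{-d}\sum g_{ij_1\dots j_d}(\alpha,\beta_1,\dots,\beta_d)\,w_{j_1\beta_1,\dots,j_d\beta_d}.\tag{10}$$

The sum is over the entries *admissible for i*, meaning that $i,j_1,\dots,j_d$ are distinct. Let $w^{[i]}$ be w with its other entries set to zero. For fixed real w, the variance of $(Jw)_{i\alpha}$ is $\|w^{[i]}\|_2^2$.

A *state* is $z=(\theta,\mu,\nu)$, with components indexed by the sites, by V and by U. It represents the probabilities

$$P_{i\alpha}\propto\exp\big(\theta_{i\alpha}+\mu_i\mathbf 1[\alpha=\pi(i)]\big)\quad(\alpha\ne0),\qquad P_{i0}\propto e^{\nu_i}.\tag{11}$$

The initial state $z_0$ has $\theta_{i\alpha}=b\xi_{i\alpha0}$, $\mu_i=b^2$ and $\nu_i=0$. The following functions of a state will be used:

- $F_{i\alpha}=nP_{i\alpha}$ on the sites, and $F^{(i)}$, which is F with the rows outside $U(i)$ set to zero;
- $\Phi(\theta)_{i\alpha}=ne^{\theta_{i\alpha}}/\sum_{\beta\ne0}e^{\theta_{i\beta}}$;
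- $p_i=P_{i\pi(i)}$ for $i\in V$, $p_i=0$ otherwise, and $M=\sum_ip_i$;
- $M_i=\sum p_{j_1}\cdots p_{j_d}$, over distinct $j_1,\dots,j_d\ne i$;
- $N_i=n^{-1}\sum p_{j_0}\cdots p_{j_d}$, over distinct $j_0,\dots,j_d\in U(i)$. Note that $0\le N_i\le\frac23M^d$.

The mean increment in Eq. 6 is $hP_{i\alpha}(H_{i\alpha}-\sum_\beta P_{i\beta}H_{i\beta})$. In terms of the state, the associated differential equation is $\dot z=f_J(z)$, that is,

$$\dot\theta=JF^{\otimes d},\qquad\dot\mu_i=\delta M_i,\qquad\dot\nu_i=\big\langle F^{(i)},J(F^{(i)})^{\otimes d}\big\rangle+\delta N_i.\tag{12}$$

The operator J is applied here to only three arrays, one for U and one for each half. They will be called the *arguments*. We write $f_A$ when another linear operator A replaces J.

Eq. 8 has a simple heuristic origin. If J were independent of F, then θ would be Gaussian and F lognormal. The covariance Q of θ and the common value u of the $\mu_i$ would then satisfy

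$$\partial_t\partial_sQ=e^{dQ},\qquad\dot u=\delta\kappa^de^{du}.\tag{13}$$

The first is Liouville's equation. Direct differentiation shows that Eq. 8 solves both. The noise blows up at $t_N$ and the signal at $t_S$, and λ>1 says that the signal does so first. The next section proves this description.

## 5. Analysis of the Relaxation Process

Fix $0<T<t_N$. Constants C depend only on $d,\delta,\kappa,b,T$, and n is large. Put

$$L=\lceil\log n\rceil^4,\quad K=L^2,\quad m=\lceil\log n\rceil^3,\quad\ell=\lfloor\sqrt{\log n}\rfloor,\quad B=9+4(4/\kappa)^{d+1}.$$

For the analysis only, J is revealed by a *procedure* of K queries. A query is a real array w chosen as a measurable function of x and of the numbers already revealed. At the k-th query each object i adds a vector $e_{ik}$ to an orthonormal system of arrays supported on its admissible entries. This vector is obtained from $w^{[i]}$ by the Gram–Schmidt rule, or by a fixed measurable choice if $w^{[i]}$ is already in the span. The numbers $\xi_{i\alpha k}=(Je_{ik})_{i\alpha}$ are then revealed. The known operator

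$$(A_kw)_{i\alpha}=\sum_{l=1}^k\xi_{i\alpha l}\langle e_{il},w\rangle\tag{14}$$

agrees with J on the first k queries. Define the norms

$$|\theta|_*=\max\Big(\max_i\|\theta_i\|_4,\ \|\theta\|_\infty/L\Big),\qquad|z|_*=\max\big(|\theta|_*,\ \|z\|_\infty/L\big).\tag{15}$$

An operator A is *tame* if $|Aw|_*\le2\|w\|_2$ for every real w. The next two lemmas are proved in Appendix A.

**Lemma 1**

For any procedure, the $\xi_{i\alpha k}$, $0\le k\le K$, are independent standard normal variables. All the operators $A_1,\dots,A_K$ are tame with probability at least $1-2n^2e^{-K/2}$.

Write $Q(t,s)=\sum_{k\ge0}c_k^2(ts)^k$, where $c_0=b$ and $c_k=\sqrt{2/(dk)}\,t_N^{-k}$. Let $Q_\ell$ be the sum of the terms with $k\le\ell$. Put

$$\bar\theta_{i\alpha}(t)=\sum_{k=0}^\ell c_kt^k\xi_{i\alpha k},\qquad G_{i\alpha}(t)=\exp\big(\bar\theta_{i\alpha}(t)-\tfrac12Q_\ell(t,t)\big).\tag{16}$$

**Lemma 2**

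The first ℓ queries can be chosen so that the following hold with high probability, uniformly in i and $0\le t\le T$. First,

$$\|\bar\theta\|_\infty\le C\sqrt{\log n},\quad\|G_i\|_4\le C,\quad\langle1,G_i\rangle=1+O(n^{-1/4}),\quad\frac1n\sum_{j\in V}G_{j\pi(j)}=\kappa+o(1).\tag{17}$$

Second, in any continuation of the procedure, each tame $A_k$ with $k\ge\ell$ satisfies

$$\big|\dot{\bar\theta}-A_k\Phi(\bar\theta)^{\otimes d}\big|_*\le L^{-2}.\tag{18}$$

A real state is called *regular* at time $t\le T$ and level $u\in[0,B\log n]$ if

$$\|\theta-\bar\theta(t)\|_\infty\le1,\qquad|\mu_i-u|\le1,\qquad\nu_i\le\tfrac23u+\sqrt{\log n}.\tag{19}$$

In such a state every $e^{\theta_{i\alpha}}$ is $n^{o(1)}$. With $q=e^u/(n+e^u)$, Eq. 11 therefore gives

$$P_{i0}\le n^{o(1)}q\quad(i\in U),\qquad p_i=n^{o(1)}q\quad(i\in V),\qquad M=n^{1+o(1)}q,\tag{20}$$

$$1-p_i\le n^{o(1)}\big(ne^{-u}+e^{-u/3}\big)\quad(i\in V).\tag{21}$$

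The main lemma constructs a nearly exact solution of Eq. 12 and bounds its sensitivity. It is proved in Appendix B.

**Lemma 3**

With high probability there is a continuous, piecewise smooth path $z(t)$, $0\le t\le t_*\le T$, determined by g and x and starting at $z_0$, with the following properties. Here $u(t)=b^2+\delta\int_0^tM^d$.

1) We have $u\le B\log n$, and either $t_*=T$ or $u(t_*)=B\log n$.

2) The state $z(t)$ is regular at level $u(t)$, and uniformly

$$\theta=\bar\theta+o(1),\qquad\mu_i=u+o(1),\qquad\nu_i=\delta\int_0^tN_i+O(1).\tag{22}$$

3) We have $\|\dot z-f_J(z)\|_\infty\le n^C2^{-m}$.

4) The transition matrices $\Psi(t,s)$ of the linear equation $\dot\zeta=Df_J(z(t))\zeta$ have norm at most $n^C$ for $0\le s\le t\le t_*$.

The last property allows the automata to follow the path with a polynomially small gain. This is proved in Appendix C.

**Lemma 4**

If c is large enough and $0<a\le n^{-c}$, then with high probability all entries of $P(k)$ are $1+o(1)$ times those represented by $z(kh)$, uniformly for $kh\le t_*$.

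*Proof of Theorem 2.* While $u\le\frac12\log n$, Eq. 20 makes all $p_i$ and $P_{i0}$ tend to zero. By Eqs. 17 and 22, the path then satisfies

$$nP_{i\alpha}=(1+o(1))\,G_{i\alpha}(t)\,e^{u\mathbf 1[\alpha=\pi(i)]},\qquad\alpha\ne0.\tag{23}$$

Hence $M=(1+o(1))\kappa e^u$. Integrating $\dot u=\delta M^d$ gives, in the same range,

$$e^{-du(t)}=e^{-db^2}(1-t/t_S)+o(1).\tag{24}$$

If $T<t_S$, it follows that u stays bounded, $t_*=T$ and $u=u_0+o(1)$.

Extend the series for $\bar\theta$ to infinity with fresh normal variables, and call the result Θ. Its covariance is Q. The supremum of each added tail on [0,T] is subgaussian with scale $O((T/t_N)^\ell)$, so all the tails are $o(1)$. Eq. 23 and Lemma 4 now give Eq. 9. ∎

*Proof of Corollary 1.* If λ<1, then $u_0$ is bounded on $[0,t_N]$, while $Q(t,t)\to\infty$ as $t\uparrow t_N$. Choose t so that $\Theta_{i\alpha}(t)-\frac12Q(t,t)+u_0(t)<\log\eta-1$ with probability greater than 1−η/2. Apply Theorem 2 and the law of large numbers to the true sites. ∎

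*Proof of Theorem 1.* Take $t_S<T<t_N$. Eqs. 20, 23 and 24, with Lemma 4, prove statement 2.

By Eq. 24, u reaches $\frac12\log n$ at time $t_S+o(1)$. From then on $M\ge n^{1/2-o(1)}$, so u reaches $B\log n$ in a further time $o(1)$. Thus $t_*=t_S+o(1)$.

Once $u\ge9\log n$, Eq. 21 gives $1-p_i\le n^{-3+o(1)}$ for every visible object. Then

$$N_i\ge(\kappa/4)^{d+1}n^d\ge(\kappa/4)^{d+1}M^d.$$

By Eq. 22 and the choice of B, we get $\nu_i(t_*)\ge4\log n-O(1)$. So at time $t_*$ every occluded object has $1-P_{i0}\le n^{-3+o(1)}$. Put $\Delta(P)=\sum_i(1-P_{i\pi(i)})$. The path has speed at most $n^C$, so Lemma 4 gives $\Delta\le n^{-3/2}$ at stage $k_*=\lfloor t_*/h\rfloor$.

At the true labeling, the noise in each $n^{-d}H_{i\alpha}$ is normal with variance at most $1/n$. With high probability it is $o(1)$ for all i and α. Up to $o(1)$, the value of $n^{-d}H_{i\alpha}$ is then $\delta\kappa^d$ for a true non-null label, zero for a false non-null label, and between $\delta(\kappa/4)^{d+1}$ and $\frac23\delta\kappa^d$ for a null label. Hence π is strictly consistent, with a fixed margin on this scale.

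If $\Delta(P)\le1/n$, a labeling drawn from P differs from π with probability at most $1/n$. Since $|R|\le\log n$, the margin persists at P. The formula for the mean increment then gives

$$E[\Delta(P(k+1))\mid\text{past}]\le\Big(1-\frac{a}{C\log n}\Big)\Delta(P(k)).\tag{25}$$

Start at $k_*$ and stop when Δ exceeds $1/n$. The maximal inequality for nonnegative supermartingales bounds the probability of ever stopping by $n^{-1/2}$. By Eq. 25, the sum of the values of Δ before stopping has finite expectation. So Δ tends to zero almost surely on the event of never stopping. This proves statements 1 and 3. ∎

## 6. Conclusions

In the Gaussian model, and with small gain, the automata recover every match and every occlusion whenever $2d\delta^2\kappa^{2d}e^{db^2}>1$. For any fixed noise and occlusion, initial measurements of some fixed strength suffice, although they leave every true label with probability $n^{-1+o(1)}$. At equal δ, passing from binary to tertiary compatibilities for the ordinary labels multiplies λ by $2\kappa^2e^{b^2}$.

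Three limitations remain. For λ<1 the team is shown to move away from the truth, but a later recovery is not excluded. The exponent c has not been optimized. Finally, compatibilities computed from two actual images have dependent errors, which the model does not cover.

## Appendix A

*Proof of Lemma 1.* Given the revealed numbers, the rows of J remain independent standard Gaussian functionals on the orthogonal complements of their revealed directions. Each $e_{ik}$ is a known unit vector in such a complement. The first claim follows by induction.

Let Ξ be the $n\times K$ matrix $(\xi_{i\alpha k})_{\alpha,\,k\ge1}$ of one object. The Chevet–Gordon inequality [23] bounds the expected norm of Ξ from $\ell^2$ to $\ell^4$, with unnormalized sums, by $\sqrt K+(3n)^{1/4}$. The expected Euclidean norm of a row is at most $\sqrt K$. Both norms are 1-Lipschitz functions of Ξ. By Gaussian concentration, each exceeds its mean by $\sqrt K$ with probability at most $e^{-K/2}$.

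Outside these $n+n^2$ events, every $v\in\mathbb R^K$ of Euclidean norm at most one satisfies $\|\Xi v\|_4\le2$ and $\|\Xi v\|_\infty\le2L$. Bessel's inequality in Eq. 14 completes the proof. ∎

*Proof of Lemma 2.* Let $w_k$ be the coefficient of $t^k$ in $G(t)^{\otimes d}$. It depends only on the variables $\xi_{i\alpha l}$ with $l\le k$. We may therefore use $w_k$ as query number k+1, for $0\le k<\ell$. By Lemma 1, the functions $G_{i\alpha}$ are then independent and identically distributed.

Choose $T<\rho<\rho'<t_N$. Since $\sum c_k\rho'^k<\infty$, the supremum of $|\bar\theta_{i\alpha}|$ on the complex disc $|t|\le\rho'$ is subgaussian, uniformly in n. This gives the first bound in Eq. 17. It also shows that $\sup|G_{i\alpha}|$ has bounded moments of every order.

Consider the row averages of $G_{i\alpha}(t)$, of $G_{i\alpha}(t)^4$ and of $G_{i\alpha}(t)G_{i\alpha}(s)$. At fixed t and s their centred eighth moments are $O(n^{-4})$. By Cauchy's integral formula on the circles of radius ρ′, the same bound holds for the suprema over $|t|,|s|\le\rho$. Markov's inequality and a union bound put all these averages within $n^{-1/4}$ of their means. The average over the true sites is treated in the same way. This proves Eq. 17, and also

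$$\langle G_j(t),G_j(s)\rangle=e^{Q_\ell(t,s)}+O(n^{-1/4}),\qquad|t|,|s|\le\rho.$$

Multiply d such relations and average over the admissible tuples. For every i,

$$\big\langle(G(t)^{\otimes d})^{[i]},(G(s)^{\otimes d})^{[i]}\big\rangle=e^{dQ_\ell(t,s)}+O(n^{-1/4}).\tag{26}$$

Put $\gamma_k=(k+1)c_{k+1}$. Liouville's equation says that $e^{dQ}=\sum_k\gamma_k^2(ts)^k$, and replacing Q by $Q_\ell$ does not change the terms with $k<\ell$. Cauchy's estimate in Eq. 26 therefore gives

$$\big\langle w_k^{[i]}/\gamma_k,\ w_l^{[i]}/\gamma_l\big\rangle=\mathbf 1[k=l]+O(C^\ell n^{-1/4}),\qquad k,l<\ell.$$

As $C^\ell=n^{o(1)}$, the Gram–Schmidt vectors satisfy $\|e_{i,k+1}-w_k^{[i]}/\gamma_k\|_2\le n^{-1/4+o(1)}$.

Let $v_i(t)=\sum_{k<\ell}\gamma_kt^ke_{i,k+1}$. By Eq. 16, the i-th row of $\dot{\bar\theta}$ is exactly the i-th row of $A_kv_i(t)$, for every $k\ge\ell$. Moreover $\|w_k\|_2\le C\rho^{-k}$ for all k, and $\Phi(\bar\theta)=(1+O(n^{-1/4}))G$. Hence

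$$\big\|v_i(t)-(\Phi(\bar\theta)^{\otimes d})^{[i]}\big\|_2\le n^{-1/5}+C(T/\rho)^\ell=o(L^{-2}).$$

The i-th row of $A_kw$ depends only on $w^{[i]}$. Tameness, applied to each row in turn, gives Eq. 18. ∎

## Appendix B

Lemma 3 is proved in four steps.

**1) Estimates near a regular state.** Let A be tame and let z be regular. Put $\varepsilon=n^{-1/3}$ and $W=1+M^d$, with M and q evaluated at z. Let $\mathcal B$ be the set of complex states within 1/50 of z in the maximum norm. On $\mathcal B$ the entries of P and Φ are holomorphic and change by a relative amount less than ½. Consequently $\|F\|_1\le2$, and $\|\Phi_i\|_4\le C$ by Eq. 17.

At a false site, Eq. 11 gives the identity

$$F_{i\alpha}-\Phi_{i\alpha}=-\Phi_{i\alpha}\big(P_{i0}+p_i(1-e^{-\mu_i})\big),$$

where the second term is absent if i is occluded. By Eq. 20, its modulus is at most $n^{o(1)}q$. At a true site the difference is at most $n^{1+o(1)}q$, and at most n of the n² sites are true. Therefore $\|F-\Phi\|_2\le n^{1/2+o(1)}q\le\varepsilon M$, and

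$$\|F^{\otimes d}-\Phi^{\otimes d}\|_2\le C(\varepsilon M+\varepsilon^dM^d)\le C\varepsilon W\quad\text{on }\mathcal B.\tag{27}$$

The same holds for the restriction to either half. Using $\|F\|_1\le2$ and tameness, we obtain

$$\big|\langle F^{(i)},A(F^{(i)})^{\otimes d}\rangle-\langle\Phi^{(i)},A(\Phi^{(i)})^{\otimes d}\rangle\big|\le CL\varepsilon W.\tag{28}$$

The second inner product is $O(1)$. Also $|M_i|+|N_i|\le CW$ on $\mathcal B$. Since $L\varepsilon\le1$,

$$\|f_A\|_\infty\le C(L+W)\quad\text{on }\mathcal B.\tag{29}$$

Next let $f_A^0$ be obtained from $f_A$ by replacing F with Φ and δ with 0. The derivative of Φ in a direction ζ has entries $\Phi_{i\alpha}(\zeta_{i\alpha}-\langle\Phi_i,\zeta_i\rangle)$. Whenever $\|\theta-\bar\theta\|_\infty\le2$ and θ is real, Hölder's inequality gives

$$\|D\Phi\,\zeta\|_2\le C\max_i\|\zeta_i\|_4.\tag{30}$$

So $f_A^0$ has Lipschitz constant C for $|\cdot|_*$ on the real part of $\mathcal B$.

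On $\mathcal B$, the difference $f_A-f_A^0$ has maximum norm at most $CW$, and its θ-component has $|\cdot|_*$ at most $C\varepsilon W$. Within distance 1/100 of z, Cauchy's estimate bounds the corresponding derivatives in a direction ζ by these quantities times $C\|\zeta\|_\infty\le CL|\zeta|_*$. By Eq. 15, it follows that

$$|f_A(z')-f_A(z)|_*\le CW\,|z'-z|_*\quad\text{for real }z'\text{ with }\|z'-z\|_\infty\le1/100.\tag{31}$$

**2) Construction of the path.** Begin with the queries of Lemma 2, and build the path in steps. At the start of a step, at time s, the state is a known function of the revealed numbers. Consider the Taylor series at s of the solution of $\dot z=f_J(z)$ through this state. Query, in increasing order, the coefficients of orders $0,\dots,m-1$ of the three arguments. This is permitted, because the answers of orders below k determine the coefficients of the state up to order k.

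Let A be the operator known after these 3m queries. Continue the path by solving $\dot z=f_A(z)$ for a time $\tau=c_1/(L+W)$, where $c_1$ is a small constant. This reveals nothing further about J.

Stop as soon as $t=T$, or $u=B\log n$, or one of the inequalities in Eq. 19 becomes an equality. Stop also if the conclusions of Lemma 2 fail, if a known operator is not tame, or if more than K/2 queries would be needed. Unused queries are set to zero. From now on assume the high probability conclusions of Lemmas 1 and 2, and the bound on g in Section 2.

By Eq. 29 and Cauchy's existence theorem, the solution in one step is holomorphic for $|t-s|\le2\tau$ and stays within 1/200 of its starting point. Since A and J agree on the queries, induction on the order shows that the first m Taylor coefficients of its arguments are exactly the queried arrays. Thus $f_J(z(t))-f_A(z(t))$ vanishes to order m at s. It is bounded by $n^C$ on the disc, so Schwarz's lemma gives

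$$\|\dot z-f_J(z)\|_\infty\le n^C2^{-m},\qquad s\le t\le s+\tau.\tag{32}$$

This is statement 3. Eq. 32 also holds with J replaced by any later tame operator of the procedure, since that operator agrees with J on the same queries.

Within a step W changes by a bounded factor. Each complete step therefore contributes at least a positive constant to $\int(L+W)\,dt$. Because $u\le B\log n$,

$$\int_0^{t_*}W\,dt\le C\log n.\tag{33}$$

So there are $O(L)$ steps and $O(mL)=o(K)$ queries. The limit on queries is never reached.

**3) The path remains regular.** Use the last operator of the construction in Eqs. 18 and 32. Eqs. 27 and 30 give

$$|\theta(t)-\bar\theta(t)|_*\le C\int_0^t\big(|\theta-\bar\theta|_*+\varepsilon W+L^{-2}\big)\,ds.$$

By Eq. 33 and Gronwall's inequality, $|\theta-\bar\theta|_*\le CL^{-2}$. Hence $\|\theta-\bar\theta\|_\infty\le C/L$.

Next, Eq. 20 gives

$$0\le M^d-M_i\le CM^{d-1}\max_jp_j\le\varepsilon M^d,$$

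so $\mu_i=u+o(1)$. Eqs. 28 and 33 give $\nu_i=\delta\int N_i+O(1)$, which is at most $\frac23u+O(1)$. This proves Eq. 22 and shows that the inequalities in Eq. 19 stay strict. Statements 1 and 2 follow.

**4) Sensitivity.** The first and second derivatives of $f_J$ are bounded by $n^C$ at all real states, since $f_J$ is a polynomial in P of fixed degree with polynomially bounded coefficients. Take a grid in [0,T], containing 0, of mesh $n^{-C}$. Make it so fine that transition matrices within one cell, and their inverses, have norm at most 2. Put $\omega_0=\exp(-\log^2n)$.

For each grid time $s\le t_*$ and each coordinate vector e, continue the procedure separately. Construct a second path $\tilde z$, starting from $z(s)+\omega_0e$, by the steps of part 2. Stop it at $t_*$, or when $\|\tilde z-z\|_\infty=1/200$, or if tameness fails or the queries run out.

There are only $n^C$ such procedures. By Lemma 1, all their operators are tame with high probability. The estimates of part 1, centred on z(t), show as before that $\tilde z$ needs $o(K)$ queries and satisfies Eq. 32. Both paths satisfy Eq. 32 with J replaced by the last operator of this procedure. Eqs. 31 and 33 and Gronwall's inequality then give

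$$\|\tilde z(t)-z(t)\|_\infty\le n^C\omega_0.$$

In particular, the second path reaches $t_*$.

By Eq. 32 for J itself and Taylor's formula, $\zeta=(\tilde z-z)/\omega_0$ satisfies $\dot\zeta=Df_J(z)\zeta$ with an error at most $n^C(\omega_0+2^{-m}/\omega_0)$. This is smaller than every negative power of n. Also $\zeta(s)=e$ and $\|\zeta\|_\infty\le n^C$.

Let $\Gamma=\max_{s\le t\le t_*}\|\Psi(t,s)\|$, which is finite. Variation of constants, applied to each column, gives $\|\Psi(t,s)\|\le n^C+o(1)\Gamma$ for grid times s. Passing to other times costs a factor at most 2. Hence $\Gamma\le2n^C+o(1)\Gamma$, which proves statement 4. ∎

## Appendix C

*Proof of Lemma 4.* Condition on g and x, so that the path and Ψ are fixed. Up to a term common to all labels of object i, Eq. 6 increases $\log P_{i\alpha}$ by

$$Y_{i\alpha}=\log\Big(1+\frac{aX_i\mathbf 1[\sigma_i=\alpha]}{(1-aX_i)P_{i\alpha}}\Big)-\frac a2.$$

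Define states $z_k$ from $z_0$ as follows. At each stage add $h\delta M_i$ to $\mu_i$, add $Y_{i\alpha}-h\delta M_i\mathbf 1[\alpha=\pi(i)]$ to $\theta_{i\alpha}$, and add $Y_{i0}$ to $\nu_i$. Then $z_k$ represents $P(k)$ exactly.

Put $\omega=n^{-c/3}$, so that $h\le\omega^3$, and let $D_k=z_k-z(kh)$. Stop when $\|D_k\|_\infty>\omega$. Before this happens, all probabilities are at least $n^{-C}$, by Eq. 22. Therefore

$$|Y_{i\alpha}|\le hn^C,\qquad E[Y_{i\alpha}\mid\text{past}]=hH_{i\alpha}(P(k))+O(h^2n^C).$$

The constants C do not depend on c. By Lemma 3 and Taylor's formula,

$$D_{k+1}=\Psi((k+1)h,kh)D_k+Z_k+O\big(hn^C(\omega^2+2^{-m})\big),\tag{34}$$

where the $Z_k$ are martingale differences bounded by $hn^C$. Set them to zero after stopping.

Iterate Eq. 34 and use the bound on Ψ. For large c, the remainder terms contribute at most $n^C(\omega^2+2^{-m})<\omega/2$. For each k with $kh\le t_*$, Azuma's inequality gives

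$$\Pr\Big[\Big\|\sum_{j<k}\Psi(kh,(j+1)h)Z_j\Big\|_\infty>\frac\omega2\Big]\le n^C\exp\Big(-\frac{\omega^2}{hn^C}\Big)\le n^C\exp(-h^{-1/6}).$$

The sum of these bounds over at most $T/h$ values of k tends to zero. So with high probability the process is never stopped. A change of at most ω in the state multiplies each probability by $1+O(\omega)$. ∎
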